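# Galois Groups of Sparse Inverse Covariance Estimation Beyond Chordal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graphical Lasso (GL) is solved by a rational recursion once its sign pattern is known and its support is chordal. This paper determines what must replace that recursion on large classes of non-chordal graphs. Let $N$ be the number of complex solutions of the optimality equations. We prove that their Galois group is the full symmetric group on $N$ letters if the graph is connected, any two adjacent edges lie on an induced cycle, and some vertex can be eliminated with exactly one fill-in edge. This covers cycles, square grids, and almost every graph after one edge is subdivided. It also gives the Galois group of every graph of treewidth two. Without the fill-in condition, and hence for almost every graph, we prove that any single entry of the solution determines all the others rationally. On a cycle or a grid, it follows that an exact formula for even one entry must solve an equation of exponentially large degree. Radicals, exponentials, logarithms and integrals do not lower that degree. Finally, for an arbitrary graph, we identify exactly which entries have a closed form.

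## I. Introduction

Sparse inverse covariance matrices describe the conditional independence structure of Gaussian data, and the Graphical Lasso (GL) [1], [2] is a standard estimator for them. Its cost has motivated a search for explicit solutions. Sojoudi [3] gave conditions under which thresholding the sample covariance matrix recovers the support of the GL. Fattahi and Sojoudi [4] derived a formula for the estimate when this support is acyclic. Fattahi, Zhang and Sojoudi [5] then reduced the GL, under the same equivalence, to a maximum determinant (max-det) completion. For a chordal support with $d$ vertices and treewidth $w$, a recursion computes this completion in $\mathcal O(w^3d)$ arithmetic operations. Non-chordal supports were later treated iteratively [6]. These results leave open whether an exact scheme survives beyond chordal graphs, perhaps at the price of solving a small nonlinear equation at each step.

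Algebraic statistics has studied the number $N$ of complex solutions of the max-det equations, called the maximum likelihood degree. It equals one exactly for chordal graphs [7], [8]. Its value for cycles was conjectured in [9] and proved in [8], [10]. It is also known for the bipartite graphs $K_{2,m}$ [11], and for graphs that become chordal after one edge is added [12].

The number $N$ does not settle the question, because $d$ nested square roots already have degree $2^d$. Whether a system splits into small steps depends on its Galois group. A Galois obstruction for a discrete four-cycle model appears in [13]. We know of no published determination of the group for an infinite family of Gaussian graphical models that are neither complete nor separable by a clique.

### A. Problem Formulation

Given a sample covariance matrix $\Sigma$ and $\lambda>0$, the GL is

$$\underset{S\succ0}{\text{minimize}}\quad-\log\det S+\operatorname{trace}(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|.\tag{1}$$

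A matrix $S\succ0$ with inverse $X$ is optimal if and only if $X_{ii}=\Sigma_{ii}$ for all $i$ and, for $i\ne j$,

$$X_{ij}=\Sigma_{ij}+\lambda\operatorname{sign}(S_{ij})\ \text{ if }S_{ij}\ne0,\qquad |X_{ij}-\Sigma_{ij}|\le\lambda\ \text{ if }S_{ij}=0.$$

Let $\mathcal G$ be a graph on $V=\{1,\dots,d\}$. A *position* of $\mathcal G$ is an edge $ij$ or a diagonal pair $ii$. Let $\mathcal P$ be the set of positions, and let $\mathcal L$ be the space of complex symmetric matrices that vanish outside $\mathcal P$. If the solution of (1) has support $\mathcal G$ and known signs, then it solves the max-det equations

$$S\in\mathcal L,\qquad S\succ0,\qquad (S^{-1})_e=c_e\quad\text{for all }e\in\mathcal P,\tag{2}$$

where each $c_e$ differs from $\Sigma_e$ by a known constant.

Every graph arises in this way on an open set of inputs. To see this, let $A$ be its adjacency matrix, and take $\lambda<1/d$ and $\Sigma=I+(\lambda+t)A$ with $t>0$ small. For the data $I+tA$, the solution of (2) is $I-tA+\mathcal O(t^2)$. It satisfies the sign conditions and inequalities above strictly. Thus, near $\Sigma$, the GL agrees with thresholding and is given by (2).

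Our subject is therefore the function $c\mapsto S(c)$. Theorem 1 computes its Galois group. Theorem 2 shows that one entry carries the difficulty of the whole problem, and Theorem 3 locates the entries that have closed forms.

The main new ingredient is an irreducibility theorem for (2) with one equation removed. We derive it from an explicit indefinite matrix in $\mathcal L$. It allows us to identify the solutions of (2) with the intersections of one plane curve and a general line, to which the classical uniform position principle [14] applies.

**Notations:** The set of neighbors of a vertex $v$ is $\mathcal N(v)$. For a set $Q$, $\mathcal N(Q)$ consists of its neighbors outside $Q$. A *hole* is an induced cycle of length at least four. The principal submatrix of $X$ on $U$ is $X_U$, and $S^U$ is the solution of (2) for the induced subgraph $\mathcal G[U]$. The standard basis vectors are $\mathbf e_i$. The symmetric and alternating groups are $\mathfrak S_n$ and $\mathfrak A_n$.

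## II. Preliminaries

### A. Prime components

A graph is *prime* if it is connected and remains connected after the removal of any clique other than its whole vertex set. The *prime components* of $\mathcal G$ are its maximal prime induced subgraphs. The graph can be assembled by gluing them, one at a time, along possibly empty cliques [15]. It is chordal exactly when all of them are complete.

Suppose that $V=V_1\cup V_2$, that $C=V_1\cap V_2$ is a clique, and that no edge joins $V_1\setminus C$ to $V_2\setminus C$. With $X=S^{-1}$, we have [16]

$$S=S^{V_1}+S^{V_2}-(X_C)^{-1},\qquad S^{V_i}=(X_{V_i})^{-1},\tag{3}$$

where the summands are padded with zeros.

### B. The solution field

System (2) has a unique solution whenever $c$ has a positive definite completion [17]. The derivative of $S\mapsto(X_e)_{e\in\mathcal P}$ sends $H\in\mathcal L$ to $(-(XHX)_e)_{e\in\mathcal P}$, and it is invertible when $S\succ0$. Hence $S(c)$ is analytic, and

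$$\mathbb F=\mathbb C(c_e:e\in\mathcal P)\ \subseteq\ \mathbb K=\mathbb C(S_e:e\in\mathcal P)$$

is a finite extension of rational function fields. Its degree is $N(\mathcal G)$. We write $\operatorname{Gal}(\mathcal G)\subseteq\mathfrak S_{N(\mathcal G)}$ for the Galois group of its normal closure.

The derivations $\partial_e=\partial/\partial c_e$ extend uniquely to an algebraic closure $\overline{\mathbb F}$ and preserve every intermediate field. Since $S$ vanishes outside $\mathcal P$,

$$\partial_e\log\det X=\operatorname{trace}(S\,\partial_eX)=\epsilon_eS_e,\tag{4}$$

where $\epsilon_e=2$ for an edge and $\epsilon_e=1$ for a diagonal pair.

We use three known facts about $N$.

- It is multiplicative under gluing along cliques [7].
- It does not increase on passing to an induced subgraph [8].
- A cycle of length $\ell$ has $N=(\ell-3)2^{\ell-2}+1$ [8], [10].

In particular, $N\ge5$ for every graph with a hole.

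### C. Closed-form solutions

The following measure is adapted from the bounded-degree root models of [18], [19].

**Definition 1.** Let $u$ be algebraic over $\mathbb F$. Its **solving degree** $\rho(u)$ is the least $r\ge1$ such that $u$ lies in the last field of a finite tower $L_0=\mathbb F$, $L_{i+1}=L_i(t_i)$, where each $t_i$ is one of the following:

- a root of a nonzero polynomial over $L_i$ of degree at most $r$;
- a radical, of any order, of an element of $L_i$;
- transcendental over $L_i$.

We put $\rho(\mathcal G)=\max_e\rho(S_e)$.

This definition allows exponentials, logarithms and antiderivatives at no cost. Indeed, let $L\supseteq\mathbb F$ be a field of meromorphic functions closed under differentiation. Each of these operations adjoins a function $t$ with either all $\partial_et\in L$ or all $\partial_et/t\in L$. Suppose $t$ is algebraic of degree $n$ over $L$. In the first case $nt$ differs from the trace of $t$ by a constant, so $t\in L$. In the second case $t^n$ is a constant multiple of the norm of $t$, so $t$ is a radical. Every algebraic function expressible by these operations, arithmetic and radicals therefore has $\rho=1$.

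## III. Main Results

The results rest on a notion from sparse elimination. It originates in [20], and the name is from [21].

**Definition 2.** A vertex $b$ is **avoidable** if any two edges at $b$ lie on a common induced cycle. Triangles count as induced cycles.

**Lemma 1.** Every vertex is avoidable in each of the following:

1. a prime graph of treewidth at most two, or of maximum degree at most three;
2. the $m\times m$ grid with $m\ge4$;
3. a uniformly random graph on $d$ vertices, with probability tending to one;
4. a subdivision of a connected graph that has at least three vertices, all of them avoidable.

All proofs are deferred to the Appendix.

### A. The Galois Group

**Theorem 1.** Suppose that $\mathcal G$ satisfies the following conditions.

- **Condition 1-i:** $\mathcal G$ is connected.
- **Condition 1-ii:** Every vertex is avoidable.
- **Condition 1-iii:** Some vertex has exactly one non-adjacent pair of neighbors.

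Then $\operatorname{Gal}(\mathcal G)=\mathfrak S_{N(\mathcal G)}$.

Condition 1-iii says that eliminating some vertex creates exactly one fill-in edge. The corner of a grid is such a vertex, as is a vertex created by subdividing an edge. The theorem places no bound on treewidth, and its proof does not require the value of $N(\mathcal G)$.

**Example 1.** Consider the four-cycle $a,v,b,v'$ with unit diagonal data. Put $\alpha=2c_{av}c_{bv}$ and $\beta=c_{av}^2+c_{bv}^2-1$, and define $\alpha',\beta'$ in the same way from $v'$. The missing covariance $x=X_{ab}$ satisfies

$$\frac{2x-\alpha}{x^2-\alpha x+\beta}+\frac{2x-\alpha'}{x^2-\alpha'x+\beta'}=\frac{2x}{x^2-1}.$$

Clearing denominators gives a quintic that is affine in $(\alpha,\beta)$. Its roots are therefore the intersections of a fixed plane curve with a moving line. The proof of Theorem 1 obtains the same description when $v'$ is replaced by the rest of a large graph.

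Forests have treewidth one and are covered by the formula of [4]. The next corollary settles treewidth two completely.

**Corollary 1.** Let $\mathcal G$ be any graph of treewidth at most two, with prime components $\mathcal A_1,\dots,\mathcal A_p$. Then

$$\operatorname{Gal}(\mathcal G)\cong\prod_{i=1}^p\mathfrak S_{N(\mathcal A_i)},\qquad \rho(\mathcal G)=\max_iN(\mathcal A_i).$$

For these graphs, splitting along cliques by (3) already attains the smallest possible solving degree.

### B. One Entry Determines the Solution

For $J\subseteq\mathcal P$, let $\mathbb F_J=\mathbb C(c_e:e\in J)$. Call $J$ **saturated** if every element of $\mathbb K$ that is algebraic over $\mathbb F_J$ belongs to $\mathbb F_J$.

**Theorem 2.** Under Conditions 1-i and 1-ii:

1. every proper subset of $\mathcal P$ is saturated;
2. $\mathbb K=\mathbb F(S_e)$ for every position $e$.

By the first part, a rational function of the solution that is independent of even one input must be rational in the data. By the second part, the whole solution is a rational function of the data and any one entry. Every entry then has algebraic degree exactly $N(\mathcal G)$, and all entries have the same solving degree. These conclusions hold for almost every graph.

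**Corollary 2.** Under Conditions 1-i to 1-iii, $\rho(S_e)=N(\mathcal G)$ for every position $e$.

### C. Closed-Form Entries on Arbitrary Graphs

**Theorem 3.** Let $e$ be a position of an arbitrary graph $\mathcal G$.

1. If every prime component containing $e$ is complete, then $S_e$ is a rational function of the data.
2. Otherwise $\rho(S_e)\ge5$. In particular, $S_e$ cannot be expressed by arithmetic, radicals, exponentials, logarithms and antiderivatives.
3. If $e$ is a position of a hole of length $\ell$, then $\rho(S_e)\ge(\ell-3)2^{\ell-2}+1$.

**Remark 1.** The lower bounds on $\rho$ also hold for the sample correlation matrices used in [5]. For a positive diagonal matrix $D$ we have $S(DcD)=D^{-1}S(c)D^{-1}$. A formula for unit diagonal data thus gives a general formula after adjoining square roots.

**Remark 2.** The conclusions also apply to individual inputs. Under the conditions of Theorem 1, the minimal polynomial of $S_e$ has coefficients in $\mathbb Q(c)$. By Hilbert's irreducibility theorem [22], there is a dense set of rational data for which the number $S_e$ has degree $N(\mathcal G)$ over $\mathbb Q$ and full symmetric Galois group.

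## IV. Case Studies

Each graph in Table I satisfies Conditions 1-i to 1-iii. Its Galois group is therefore $\mathfrak S_N$, and every entry has solving degree $N$. The first two values of $N$ come from [10], [11]. The last bound holds because the grid contains that many mutually non-adjacent four-cycles, each contributing a factor of five.

| Graph | Treewidth | Solving degree of each entry |
|---|---|---|
| Cycle of length $d\ge4$ | $2$ | $(d-3)2^{d-2}+1$ |
| $K_{2,m}$, $m\ge2$ | $2$ | $2m+1$ |
| $m\times m$ grid, $m\ge4$ | $m$ | at least $5^{\lfloor(m+1)/3\rfloor^2}$ |

*Table I. Solving degrees for three non-chordal families.*

For example, a path on 30 variables has the rational solution of [4]. Closing the path into a cycle forces every exact formula, for every entry, to use an equation of degree at least $7{,}247{,}757{,}313$.

Exponential growth is also typical of sparse patterns. A random graph with sufficiently large constant average degree has a hole of length $\Omega(d)$ with probability tending to one [23]. Theorem 3 then gives $\rho(\mathcal G)\ge2^{\Omega(d)}$. These bounds concern exact formulas and do not restrict numerical approximation.

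## V. Conclusions

We determined the Galois group of the max-det equations for every graph of treewidth two and for a class of unbounded treewidth that includes grids. On cycles and grids, an exact solution requires equations of exponential degree, so small treewidth does not give an exact recursion with small steps. For almost every graph, one entry is algebraically as hard as the entire estimate. For every graph, each entry is either rational or has no closed form.

The Galois group of a general prime graph is not determined here. We conjecture that the conclusions of Theorems 1 and 2 hold for all prime graphs.

## Appendix

We begin with Theorem 2, on which the other theorems depend. In the next two lemmas, the elements of $\mathbb K$, including the $c_e$, are viewed as rational functions on $\mathcal L$.

**Lemma 2.** Let $J\subseteq\mathcal P$ and $b\in V$, and let $J_b$ be the set of positions in $J$ that contain $b$. Suppose there is an invertible $S^0\in\mathcal L$ such that

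- $c_e(S^0)=0$ for all $e\in J_b$;
- the map $S\mapsto(c_e)_{e\in J}$ has surjective derivative at $S^0$.

If $J\setminus J_b$ is saturated, then so is $J$.

*Proof.* Write $y=(c_e)_{e\in J_b}$ and $z=(c_e)_{e\in J\setminus J_b}$. Let $u\in\mathbb K$ be algebraic over $\mathbb C(z,y)$. After multiplication by a nonzero polynomial, we may assume that $u$ is integral over $\mathbb C[z,y]$. The ring $\mathcal R=\mathbb C[\mathcal L][1/\det S]$ is integrally closed and contains $\mathbb C[z,y]$. Hence $u\in\mathcal R$, and $u$ is holomorphic at $S^0$.

Dividing row $b$ and column $b$ of $S$ by $t\in\mathbb C^*$ defines automorphisms $\theta_t$ of $\mathcal R$, and hence a grading. The variables $z$ have weight zero. The variable $c_{bj}$ has weight one for $j\ne b$, and $c_{bb}$ has weight two. The homogeneous components of $u$ are linear combinations of the $\theta_tu$, so they are also integral over $\mathbb C[z,y]$. We may therefore assume that $u$ is homogeneous, say of weight $m$.

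By surjectivity, $(z,y)$ extends to a system of local coordinates at $S^0$. For fixed $(z,y)$, the integral equation leaves only finitely many values for $u$. Thus $u$ is locally independent of the remaining coordinates. Since $y=0$ at $S^0$, there is a convergent expansion

$$u=\sum_\mu g_\mu(z)\,y^\mu.$$

The identity $\theta_tu=t^mu$, for $t$ near one, shows that only monomials of weight $m$ occur. There are finitely many of these, and none divides another. For each of them,

$$\mu!\,g_\mu=\partial_y^\mu u\in\mathbb C(z,y,u)\subseteq\mathbb K.$$

Each $g_\mu$ is algebraic over $\mathbb C(z,y)$ and has zero derivatives in $y$. Differentiating its monic minimal polynomial shows that the coefficients of this polynomial lie in $\mathbb C(z)$. Since $J\setminus J_b$ is saturated, $g_\mu\in\mathbb C(z)$. Hence $u\in\mathbb C(z,y)$. ∎

**Lemma 3.** If $b$ is avoidable and some position containing $b$ is not in $J$, then a matrix $S^0$ as in Lemma 2 exists.

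*Proof.* If $bb\notin J$, take $S^0=I$. Otherwise some edge $ab$ is not in $J$. Let $B=\{j\ne b:bj\in J\}$, and let $P$ be the component of $\mathcal G-(B\cup\{b\})$ that contains $a$. For $j\in B$, consider an induced cycle through $a,b,j$. Its other vertices are not adjacent to $b$, so they lie in $P$. Thus every $j\in B$ has a neighbor in $P$.

Let $p$ be the indicator vector of $P$. Let $T$ be the block diagonal matrix that equals the Laplacian of $\mathcal G[P]$ plus $\mathbf e_a\mathbf e_a^\top$ on $P$, zero on $\{b\}$, and the identity elsewhere. It is positive definite on $V\setminus\{b\}$. Let $Y$ be its inverse there, padded with zeros. Define

$$S^0=T-(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top\in\mathcal L,\qquad X^0=Y+p\,\mathbf e_b^\top+\mathbf e_b\,p^\top.$$

We have $Tp=\mathbf e_a$ and $Y\mathbf e_a=p$, so $X^0(\mathbf e_a-\mathbf e_b)=\mathbf e_b$. It follows that

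$$S^0X^0=(I-\mathbf e_b\mathbf e_b^\top)+\mathbf e_a\mathbf e_b^\top-(\mathbf e_a-\mathbf e_b)\mathbf e_b^\top=I.$$

The column $X^0\mathbf e_b=p$ vanishes on $B\cup\{b\}$, which is the first requirement.

Suppose the derivative is not surjective. Since $X^0$ is real, there is then a nonzero real symmetric $H$, supported on $J$, such that $M=X^0HX^0$ vanishes on all of $\mathcal P$. For $j\in B$ we have $X^0\mathbf e_j=\mathbf e_j$. Therefore

$$p^\top Hp=M_{bb}=0,\qquad (Hp)_j=M_{jb}=0\quad(j\in B).$$

The vector $H\mathbf e_b$ is supported on $B\cup\{b\}$, so $YH\mathbf e_b$ is supported on $B$. Hence $p^\top H\mathbf e_b=0$ and $p^\top HYH\mathbf e_b=0$. The last three terms of

$$0=\operatorname{trace}(HM)=\operatorname{trace}(HYHY)+4p^\top HYH\mathbf e_b+2(p^\top H\mathbf e_b)^2+2H_{bb}\,p^\top Hp$$

therefore vanish. Since $Y$ is positive definite on $V\setminus\{b\}$, the matrix $H$ is zero outside row and column $b$.

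Write $H=\mathbf e_bg^\top+g\,\mathbf e_b^\top$, with $g$ supported on $B\cup\{b\}$. Then $M=pq^\top+qp^\top$, where $q=g_bp+\sum_{j\in B}g_j\mathbf e_j$. The equation $M_{aa}=0$ gives $g_b=0$. For $j\in B$ with a neighbor $i\in P$, the equation $M_{ij}=0$ gives $g_j=0$. Thus $H=0$, a contradiction. ∎

**Lemma 4.** For any graph, if $\mathcal P\setminus\{e\}$ is saturated, then $\mathbb K=\mathbb F(S_e)$.

*Proof.* Put $k=\mathbb F_{\mathcal P\setminus\{e\}}$, with algebraic closure $\bar k\subset\overline{\mathbb F}$. Let $\tau:\mathbb K\to\overline{\mathbb F}$ be an embedding that fixes $\mathbb F(S_e)$. It suffices to show that $\tau S=S$.

The map $\tau$ commutes with the derivations. By (4), the function $g=\det\tau X/\det X$ satisfies $\partial_eg=0$, so $g\in\bar k$. Applying (4) at every position $f$ gives

$$\Delta_f:=\tau S_f-S_f=\frac{\partial_fg}{\epsilon_fg}\in\bar k.$$

The field $k$ is algebraically closed in $\mathbb K$ and has characteristic zero. Hence $\mathbb K$ and $\bar k$ are linearly disjoint over $k$, and $\tau$ extends $\bar k$-linearly to $\bar k\mathbb K$. This extension is the automorphism $S\mapsto S+\Delta$. It fixes the subfield $\bar k(c_e)$, over which $\bar k\mathbb K$ is finite, so it has finite order. A translation of finite order is trivial, and thus $\Delta=0$. ∎

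*Proof of Theorem 2.* We use induction on $|J|$. The empty set is saturated. If $\emptyset\ne J\ne\mathcal P$, connectivity gives a vertex $b$ that lies both in a position of $J$ and in a position outside $J$. Lemmas 2 and 3 reduce the claim for $J$ to the claim for the smaller set $J\setminus J_b$. This proves the first part. The second part follows from Lemma 4. ∎

For Theorem 1, we use the following form of the uniform position principle [14].

**Lemma 5.** Let $\Phi(Y_1,Y_2)$ be irreducible of degree $n\ge2$ over an algebraically closed field $\bar k$ of characteristic zero, and let $\alpha,\beta$ be indeterminates. Then $\Psi(T)=\Phi(T,\alpha T-\beta)$ has Galois group $\mathfrak S_n$ over $\bar k(\alpha,\beta)$. Its discriminant has odd order along an irreducible curve in the $(\alpha,\beta)$-plane that is not a line.

*Proof.* We recall the standard argument. Ordered pairs of distinct points of the curve $\Phi=0$ form an irreducible variety, and each pair determines a line. The group is therefore doubly transitive.

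By biduality, the dual curve is not a line. Moreover, a general tangent line has one simple tangency and is transverse elsewhere. The inertia group along the dual curve is thus generated by a transposition, so the discriminant has odd order there. A doubly transitive group containing a transposition is $\mathfrak S_n$. ∎

*Proof of Theorem 1.* Choose $v$ with $\mathcal N(v)=D\cup\{a,b\}$, where $a,b\notin D$ and $ab$ is the only non-adjacent pair. Let $J$ be the set of positions not containing $v$, and put $k=\mathbb F_J$. By Theorem 2, $k$ is algebraically closed in $\mathbb K$.

*Step 1: Eliminating $v$.* Let $\mathcal G'=\mathcal G-v+ab$. Put $X'=X_{V\setminus\{v\}}$ and $S'=(X')^{-1}$, so that

$$S'_{ij}=S_{ij}-S_{iv}S_{jv}/S_{vv}.$$

The matrix $S'$ is supported on the positions of $\mathcal G'$, and its entries there are algebraically independent. Hence $\mathbb K'=\mathbb C(S')\subset\mathbb K$ is the solution field of $\mathcal G'$, with data field $k(X_{ab})$. Since $k$ is algebraically closed in $\mathbb K'$, Lemma 4 applied to $\mathcal G'$ gives

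$$\mathbb K'=k(X_{ab},S'_{ab}).$$

Write the Schur complement of $X_D$ in $X_{D\cup\{a,b,v\}}$ as

$$\begin{pmatrix}m_a&x&s_a\\ x&m_b&s_b\\ s_a&s_b&m\end{pmatrix}.$$

Here $m_a$, $m_b$ and $x-X_{ab}$ belong to $k$. The field $\mathbb F$ is generated over $k$ by the algebraically independent elements $m,s_a,s_b$ and $c_{vj}$ for $j\in D$. Set

$$\delta=m_am_b,\qquad\alpha=\frac{2s_as_b}{m},\qquad\beta=\frac{m_bs_a^2+m_as_b^2}{m}-\delta.$$

Then

$$\det X_{\mathcal N(v)}=-(x^2-\delta)\det X_D,\qquad \det X_{\mathcal N(v)\cup\{v\}}=-m\,(x^2-\alpha x+\beta)\det X_D.$$

The matrix $S$ also solves (2) on $\mathcal G+ab$, with the extra datum $X_{ab}$. Apply (3) to this graph along the clique $\mathcal N(v)$. This shows that $\mathbb K=\mathbb F\mathbb K'$. Since $S_{ab}=0$, the $ab$ entry of (3) reads

$$h+\frac{2x-\alpha}{x^2-\alpha x+\beta}=0,\qquad\text{where}\quad h=2S'_{ab}-\frac{2x}{x^2-\delta}.\tag{5}$$

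Note that $\mathbb K'=k(x,h)$. If $h=0$, then $x=\alpha/2$ and $\mathbb K=\mathbb F$, so there is nothing to prove. Assume $h\ne0$ and define

$$y_1=x+\frac1h,\qquad y_2=x^2+\frac{2x}{h}.$$

Equation (5) becomes the equation of a line:

$$y_2=\alpha y_1-\beta.\tag{6}$$

*Step 2: At every place of $\mathbb K'/k$ where $x$ has a pole, $xh$ takes a nonnegative rational value.* In this step, the derivations are those of $\mathcal G'$.

Such a place is given by an embedding of $\mathbb K'$ into the Puiseux series in $1/X_{ab}$ over the algebraic closure of $k$. For $f\in J$, the derivation $\partial_f$ acts on the coefficients of these series, by uniqueness of its extension. The series $\partial_f\det X'/\det X'$ therefore has no pole. By (4), no $S'_f$ with $f\in J$ has a pole.

Let $R=V\setminus(\mathcal N(v)\cup\{v\})$. The determinant $\det S'_R$ is a polynomial in these entries. Its leading term is thus $\gamma X_{ab}^{-\nu}$, with $\gamma\ne0$ and $\nu\ge0$ rational. Jacobi's identity gives $\det S'_R=\det X_{\mathcal N(v)}/\det X'$. Together with (4), this yields

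$$h=-\partial_{ab}\log\det S'_R.$$

Hence $X_{ab}h$, and with it $xh$, takes the value $\nu$.

*Step 3: $\mathbb K'=k(y_1,y_2)$.* We have $h^{-2}=y_1^2-y_2$ and $x=y_1-1/h$. If the claim fails, there is a $k$-automorphism $\iota$ of $\mathbb K'$ with

$$\iota h=-h,\qquad\iota x=x+2/h.$$

Take a pole of $x$, and let $\nu\ge0$ be the value of $xh$ there. The function $\iota x=x\,(1+2/(xh))$ also has a pole at this place, while $\iota(xh)=-xh-2$ takes the value $-\nu-2$. Composing the place with $\iota$ gives a pole of $x$ at which $xh$ is negative. This contradicts Step 2.

*Step 4: Computing the group.* Let $\Phi(y_1,y_2)=0$ be the irreducible relation over $k$, of degree $n$. It is absolutely irreducible because $k$ is algebraically closed in $\mathbb K'$. By Step 3 and (6), we have $\mathbb K=\mathbb F(y_1)$, and $y_1$ is a root of $\Psi(T)=\Phi(T,\alpha T-\beta)$. We may assume $n\ge2$.

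Let $\bar k\supseteq k$ be any algebraically closed field over which the data at $v$ remain algebraically independent. Put $t=s_a/s_b$ and $\omega=s_b^2/m$. Then

$$\alpha=2t\omega,\qquad\beta+\delta=(m_bt^2+m_a)\,\omega.$$

The field $\bar k\mathbb F$ is purely transcendental over

$$\bar k(t,\omega)=\bar k(\alpha,\beta)\Big(\sqrt{(\beta+\delta)^2-\delta\alpha^2}\Big).$$

By Lemma 5, $\Psi$ has group $\mathfrak S_n$ over $\bar k(\alpha,\beta)$. This group can shrink over the quadratic extension only if the discriminant of $\Psi$ is a square times $(\beta+\delta)^2-\delta\alpha^2$. The latter polynomial is a product of two linear factors, so Lemma 5 excludes this.

Thus $\Psi$ has group $\mathfrak S_n$ over $\bar k\mathbb F$, and hence over $\mathbb F$. In particular, $\Psi$ is irreducible over $\mathbb F$ and $n=N(\mathcal G)$. ∎

*Proof of Lemma 1.* For the first part, let $a$ and $z$ be non-adjacent neighbors of $b$. Remove $b$ and all its neighbors except $a$, and let $P$ be the component containing $a$. If $z\in\mathcal N(P)$, a shortest path from $a$ to $z$ through $P$ closes an induced cycle with $b$.

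Otherwise, let $Q$ be the component of $\mathcal G-\mathcal N(P)$ containing $z$. The set $\mathcal N(Q)\subseteq\mathcal N(P)$ separates $P$ from $Q$. By primality it contains non-adjacent vertices $r,r'$, and both are neighbors of $b$. Then $b$ has the four neighbors $a,z,r,r'$. Moreover, the sets $\{b\}$, $P$, $Q\cup\{r\}$ and $\{r'\}$ form a $K_4$ minor. This contradicts either hypothesis.

In the grid, two perpendicular adjacent edges lie on a unit square. Two collinear adjacent edges lie on the boundary of a square of side two, which is an induced cycle.

In the random graph, fix $a,b,z$. The probability that no other vertex is adjacent to $a$ and $z$ but not to $b$ is $(7/8)^{d-3}$. A union bound over triples proves the third part.

Finally, subdividing an edge turns induced cycles into induced cycles. Every edge of the original graph lies on an induced cycle, so the new vertex is also avoidable. ∎

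The next lemma converts Galois groups into lower bounds. It is a version of the classical solvability argument [18]. Fix $n\ge5$. Call a finite group *$n$-free* if $\mathfrak A_n$ is not a quotient of any of its subgroups. Call an algebraic function $n$-free if the Galois group of its minimal polynomial is $n$-free.

**Lemma 6.**

1. The $n$-free functions form a field that is closed under differentiation and contains every $u$ with $\rho(u)<n$.
2. Let $u$ be $n$-free and holomorphic near a point $c^0$. Fixing some variables at their values in $c^0$ gives an $n$-free function of the remaining variables.

*Proof.* Since $\mathfrak A_n$ is simple, $n$-free groups are closed under subgroups, quotients and extensions. They include cyclic groups and $\mathfrak S_{n-1}$. The $n$-free functions therefore form a field $M$ with $\mathbb F\subseteq M\subseteq\overline{\mathbb F}$, and every such field is closed under differentiation. Taking normal closures over $\mathbb F$ shows that $M$ has no nontrivial finite Galois extension with an $n$-free group.

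Consider a tower as in Definition 1 with $r<n$. We show by induction that $M$ is algebraically closed in $ML_i$. A transcendental step preserves this property. An algebraic step lies in a Galois extension $L'/ML_i$ with an $n$-free group. This group acts on the algebraic closure $M'$ of $M$ in $L'$, with fixed field $M$. Hence $M'/M$ is Galois with an $n$-free group, so $M'=M$. This proves the first part.

For the second part, fix one variable at a time. The order of vanishing along $c_e=c_e^0$ is a discrete valuation of $\mathbb F(u)$. Extend it to the normal closure. The resulting residue field contains the restriction of $u$ and is Galois over $\mathbb F_{\mathcal P\setminus\{e\}}$. Its group is a quotient of the decomposition group, and is therefore $n$-free. ∎

*Proof of Corollary 2.* Conditions 1-ii and 1-iii give a hole, so $N=N(\mathcal G)\ge5$. By Theorems 1 and 2, the minimal polynomial of $S_e$ has degree $N$ and group $\mathfrak S_N$. The degree gives $\rho(S_e)\le N$, and Lemma 6 gives $\rho(S_e)\ge N$. ∎

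*Proof of Corollary 1.* Order the prime components so that each is glued to the union of its predecessors along a clique. By (3), $\mathbb K$ is the compositum of their solution fields.

A non-complete $\mathcal A_i$ has at least four vertices and treewidth two. It therefore has two non-adjacent vertices of degree at most two. One of them, say $v$, lies outside the gluing clique. By primality, $v$ has exactly two neighbors, and they are not adjacent. Together with Lemma 1, this shows that Theorem 1 applies to $\mathcal A_i$.

In Step 4 of its proof, take $\bar k$ to be the algebraic closure of the field generated by all data except those of $\mathcal A_i$ at $v$. This field contains the normal closures belonging to $\mathcal A_1,\dots,\mathcal A_{i-1}$. The group of $\mathcal A_i$ thus remains $\mathfrak S_{N(\mathcal A_i)}$ after they are adjoined. This proves the product formula.

Adjoining one primitive element for each component gives $\rho(\mathcal G)\le\max_iN(\mathcal A_i)$. This maximum is either one or at least five. In the latter case, Lemma 6 gives the reverse inequality. ∎

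It remains to prove Theorem 3. We first relate each position of a prime graph to a hole.

**Lemma 7.** Let $ab$ be a position of a non-complete prime graph, where $a=b$ is allowed. After possibly exchanging $a$ and $b$, there is a hole $C$ for which one of the following holds:

- (i) $a,b\in C$;
- (ii) $a\in C$, $b\notin C$, and $b$ is adjacent to $a$ and to both neighbors of $a$ on $C$;
- (iii) $a,b\notin C$, and both are adjacent to every vertex of $C$.

*Proof.* Suppose that $Q$ is a nonempty connected set, that $z\notin Q\cup\mathcal N(Q)$, and that $\mathcal N(Q)\subseteq\mathcal N(z)$. By primality, $\mathcal N(Q)$ contains non-adjacent vertices $r,r'$. A shortest path from $r$ to $r'$ through $Q$ forms a hole with $z$.

In particular, every vertex that has a non-neighbor lies on a hole. If $a$ and $b$ are each adjacent to all other vertices, any hole satisfies (iii). Otherwise, if $a=b$, we obtain (i).

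In the remaining case, put $D=\mathcal N(a)\cap\mathcal N(b)$. Removing $D\cup\{a,b\}$ leaves a nonempty graph. Let $Q$ be one of its components. If $Q$ contains neighbors of both $a$ and $b$, a shortest path in $Q$ between these two sets of neighbors gives (i).

Otherwise we may assume that $Q$ contains no neighbor of $a$. Then $\mathcal N(Q)\subseteq D\cup\{b\}$, and the first paragraph applies with $z=a$. Since $b$ is adjacent to all of $D$, both $r$ and $r'$ lie in $D$. This gives (ii). ∎

*Proof of Theorem 3.* The hypothesis of the first part says that every prime induced subgraph containing $e$ is complete. This property passes to induced subgraphs containing $e$. If $\mathcal G$ is prime, it is complete, and $S$ is the inverse of the data matrix. Otherwise the claim follows from (3) by induction on $d$.

For the other parts, we work near the data of the identity matrix. Fixing all data outside $\mathcal G[U]$ at their identity values gives $S=S^U\oplus I$.

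Let $C$ be a hole of length $\ell$, and put $n=(\ell-3)2^{\ell-2}+1\ge5$. By Theorems 1 and 2, the entry of $S^C$ at any position of $C$ has group $\mathfrak S_n$. It is therefore neither $n$-free nor $5$-free. Taking $U=C$ and applying Lemma 6 proves the third part.

For the second part, let $e=ab$ lie in a non-complete prime component, and suppose that $S_e$ is $5$-free. Choose $C$ by Lemma 7 and restrict to $U=C\cup\{a,b\}$. We show in each case that an entry of $S^C$ is obtained from $S_e$ by differentiation and restriction. By Lemma 6, this is a contradiction.

In case (i), the restriction is already $S^C_e$.

In case (ii), let $B=\mathcal N(b)\cap C$. Column $b$ of $XS=I$ gives

$$S_{ab}=-S_{bb}\,\mathbf e_a^\top(X_B)^{-1}c_{Bb}.$$

At $c_{Bb}=0$ and $c_{bb}=1$, we obtain $\partial_{ab}S_{ab}=-((X_B)^{-1})_{aa}$. Column $a$ of $S^C$ is supported in $B$, so this value equals $-S^C_{aa}$.

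In case (iii), let $W=\{a,b\}$, and write $M=c_{WW}$ and $Z=c_{CW}$. Block inversion gives

$$S_W=M^{-1}+M^{-1}Z^\top S_C\,ZM^{-1}.$$

Fix $j\in C$. At $M=I$ and $Z=0$, the derivative $\partial_{ja}\partial_{jb}S_{ab}$ equals $S^C_{jj}$ if $a\ne b$, and $2S^C_{jj}$ if $a=b$.

Hence $S_e$ is not $5$-free, and Lemma 6 gives $\rho(S_e)\ge5$. ∎
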